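\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\NRt}{\widetilde{\mathrm{NR}}_T}
\newcommand{\NRh}{\widehat{\mathrm{NR}}_T}
\newcommand{\ms}{\mu^\star}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}_\delta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\texttt{LT-NCB}}

\title{Trajectory-wise Nash Regret for Multi Armed Bandits:\\
Minimax Rates, Sharp Constants and the Price of an Unknown Floor}
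\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Nash regret of a single trajectory,
$\NRh=\ms-(\prod_t\mu_{I_t})^{1/T}$, and its expectation $\NRt$, for $k$-armed
bandits with rewards in $[0,1]$ and means at least $\mu_{\min}=e^{-\Lambda}$.
Ghosh (2026) proved $\NRt=O(\sqrt{k\log T/T}+k\Lambda\log T/T)$, together with
a high probability bound in which $\log(kT/\delta)$ replaces $\log T$.

For all $k$, $T$ and $\mu_{\min}\le1/2$, we show that the minimax expected
regret has order
$\min\{1,\sqrt{k/T}+\frac{k\Lambda}{T}\log(e+\frac{T}{k\Lambda})\}$.
At confidence $1-\delta$ the order is $\min\{1,\sqrt y+\Lambda y\}$, where
$y=k\log(1/\delta)/T$. We then identify leading constants when the regret
vanishes. For a moderate floor, the minimax expected Nash regret is $1+o(1)$
times the classical minimax average regret. When the floor term dominates, it is
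$(1+o(1))\frac{(k-1)\Lambda}{T}\log\frac{T}{k\Lambda}$. As $k\to\infty$ and
$\delta\to0$, the high probability regret is
$(1+o(1))\sqrt y\,\Psi(\Lambda\sqrt y)$ for an explicit function $\Psi$, which
describes the entire transition from $\sqrt{y/2}$ to $\Lambda y$.
The high probability guarantees need no knowledge of the floor. In expectation,
not knowing it costs a worst-case factor $\Theta(\log(T/k)/\log\log(T/k))$
whenever $T\ge k\log^2T$.
\end{abstract}

\section{Introduction}
A learner faces $k$ arms with unknown means $\mu_1,\dots,\mu_k\in(0,1]$ and pulls
arm $I_t$ in round $t=1,\dots,T$. Average regret compares $\ms=\max_i\mu_i$ with
the arithmetic mean of the $\mu_{I_t}$. When the rounds serve different people,
the geometric mean, or Nash Social Welfare, is a fairer summary. Barman et
al.~\cite{barman} therefore defined the ensemble Nash regret
$\mathrm{NR}_T=\ms-(\prod_t\E\mu_{I_t})^{1/T}$ and bounded it by
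$O(\sqrt{k\log T/T})$.

Ghosh~\cite{ghosh} proposed taking the geometric mean along the realized
trajectory:
\[
\NRh=\ms-\Bigl(\prod_{t=1}^T\mu_{I_t}\Bigr)^{1/T},\qquad
\NRt=\E\,\NRh\ \ge\ \mathrm{NR}_T .
\]
One pull of a zero-mean arm now destroys the welfare, so the means must have a
floor $\mu_{\min}=e^{-\Lambda}$. The algorithm \texttt{RR-NCB} of~\cite{ghosh}
has regret
\begin{equation}\label{eq:old}
O\Bigl(\sqrt{kL/T}+k\Lambda L/T\Bigr),
\end{equation}
with $L=\log T$ in expectation and $L=\log(kT/\delta)$ with probability
$1-\delta$. These are the best published bounds that we know for the two
metrics. The lower bounds accompanying them come from average regret and do not
involve the floor.

This leaves open which logarithms in~\eqref{eq:old} are necessary, and how much
trajectory-wise fairness costs relative to the classical objective. We answer
the first question for all parameter values, and the second up to a factor
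$1+o(1)$ in the regimes listed below.

\subsection{Summary of Contributions}
Throughout the paper, $x=k\Lambda/T$ and $y=k\log(1/\delta)/T$.
Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
& \textbf{Expected regret} & \textbf{Regret at confidence $1-\delta$}\\
\midrule
Upper bound of \cite{ghosh} & $O\bigl(\sqrt{k\log T/T}+x\log T\bigr)$
& $O\bigl(\sqrt{k\log(kT/\delta)/T}+x\log(kT/\delta)\bigr)$\\[2pt]
Minimax rate (here) & $\Theta\bigl(\sqrt{k/T}+x\log(e+1/x)\bigr)$
& $\Theta\bigl(\sqrt y+\Lambda y\bigr)$\\[2pt]
Moderate floor (here) & $\sim$ minimax average regret
& $\sim\sqrt{y/2}$ \ ($k\to\infty$)\\[2pt]
Transition (here) & rate only & $\sim\sqrt y\,\Psi(\Lambda\sqrt y)$ \ ($k\to\infty$)\\[2pt]
Small floor (here) & $\sim\frac{k-1}{k}\,x\log(1/x)$ & $\sim\frac{k-1}{k}\,\Lambda y$\\
\bottomrule
\end{tabular}
\caption{Rates are truncated at $1$, and $\sim$ means that the ratio tends to
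$1$. Theorems~\ref{thm:exp} and~\ref{thm:hp} specify the regimes.}\label{tab}
\end{table}

\begin{itemize}
\item \emph{Minimax Rates:} Our algorithm, Linear Test Nash Confidence Bound
(\alg), improves both terms of~\eqref{eq:old} for both metrics, and we prove
matching lower bounds. The only logarithm of the horizon that survives is
$\log(e+T/(k\Lambda))$, in the floor term of the expected regret.
\item \emph{Sharp Constants:} In expectation we determine the minimax value up to
$1+o(1)$ on both sides of a phase transition in $\Lambda$. In high probability,
with many arms, we also determine it throughout the transition.
\item \emph{Unknown Floor and Horizon:} A version of \alg\ that knows neither $T$
nor $\mu_{\min}$ still improves~\eqref{eq:old}. For $T\ge k\log^2T$, its
worst-case ratio to the minimax value has the best possible order. This ratio
is unbounded.
\end{itemize}

\subsection{Technical Novelty}
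\begin{itemize}
\item \emph{A separate confidence level for poor arms:} Thresholds of the MOSS
type~\cite{moss} are largest for the worst arms, whose pulls are the most
expensive under the geometric mean. We add one test, with its own threshold,
that removes these arms early. Its boundary is linear, so it needs no union
bound over time.
\item \emph{Truncating before linearizing:} The reduction to log-regret
in~\cite{ghosh} charges $\Lambda$ to a failed run, although its Nash regret is at
most $\ms$. When the floor is known, we linearize only on the good event. This
permits a failure probability of order $x$ and produces the factor $\log(1/x)$.
\item \emph{A good event for one arm:} Our good event concerns only the best arm.
The other arms enter through independent stopping times, whose weighted sum
concentrates. This avoids a factor $\log k$ and preserves leading constants.
\item \emph{Two costs on one trajectory:} Our hard instance mixes arms at the
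floor with nearly optimal arms. The learner pays for testing the former and, on
the same run, overlooks the best of the latter. Optimizing the mixture gives
$\Psi$.
\end{itemize}

\subsection{Motivating Application}
\emph{Clinical Trials:} A trial is run once, which is the reason given
in~\cite{ghosh} for seeking guarantees on each trajectory.
Theorem~\ref{thm:hp} turns this into a sample size. To keep the Nash welfare
within a small $\eps$ of $\ms$ with probability $1-\delta$, a population of order
$k\log(1/\delta)(\eps^{-2}+\Lambda\eps^{-1})$ is necessary and sufficient.

\section{Other Related Work}
\emph{Ensemble Welfare in Bandits:} Sarkar, Pandey and Ray
Chowdhury~\cite{sarkar} extend~\cite{barman} to sub-Gaussian rewards. Krishna et
al.~\cite{krishna} study $p$-means, and Sarkar, Dutta and Ray
Chowdhury~\cite{price} find the rate for negative $p$ up to logarithms. Linear
bandits are treated in~\cite{sawarni,linear}. These guarantees are for ensemble
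metrics. Our proof of Theorem~\ref{thm:exp}(ii) uses the reward-based stopping
rule of~\cite{barman} in the round-robin form of~\cite{ghosh}. The idea of
running a standard algorithm after such a phase appears in~\cite{sarkar,linear}.

\emph{Index Policies and Sequential Tests:} MOSS~\cite{moss} removes the logarithm
from the minimax average regret. We borrow from its analysis the random shortfall
of the best arm's index~\cite[Chapter~9]{ls}. Thresholds indexed by a guessed gap
appear in~\cite{auer}. Indices based on the Bernoulli cumulant function appear
in~\cite{klucb,menard}, and~\cite{switch} combines two indices in one policy. Our
tests are one-sided tests in the sense of Wald~\cite{wald}. Combining a geometric
family of linear boundaries is a known technique~\cite{howard}.

\emph{Regret Tails and Lower Bounds:} High probability lower bounds for additive
regret are studied in~\cite{gl} and~\cite[Chapter~17]{ls}. The trade-off between
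its mean and its tail is studied in~\cite{slzz}. Our likelihood ratio arguments
follow Lai and Robbins~\cite{lr}.

\section{Problem Formulation}
Let $k,T\ge2$. The $s$-th pull of arm $i$ returns $Y_{i,s}\in[0,1]$. These
variables are independent, and for each $i$ they are identically distributed with
mean $\mu_i$. Put $S_{i,s}=Y_{i,1}+\dots+Y_{i,s}$ and fix an optimal arm
$i^\star$. Let $N_i(t)$ count the pulls of arm $i$ up to round $t$, and let
$N_i=N_i(T)$. Algorithms may be randomized.

\begin{assumption}[Positivity floor]
All means are at least $a=\mu_{\min}\in(0,1/2]$. We write $\cC_a$ for the class
of such instances, and $\Lambda=\log(1/a)$.
\end{assumption}

An instance with a larger floor belongs to $\cC_{1/2}$, so our upper bounds cover
it too. With $\gamma_i=\log(\ms/\mu_i)$ and $f(r)=1-e^{-r}$, the log-regret
identity of~\cite{ghosh} reads
\begin{equation}\label{eq:id}
\NRh=\ms f(\widehat R_T)\le\ms\min\{1,\widehat R_T\},\qquad
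\widehat R_T=\frac1T\sum_i\gamma_iN_i .
\end{equation}
We study three minimax values, where the infima range over algorithms that may
know $k$, $T$, $a$ and $\delta$:
\begin{gather*}
\cM=\cM(a)=\inf\sup_{\nu\in\cC_a}\NRt,\qquad
\cV=\inf\sup_{\nu\in\cC_a}\E\Bigl[\ms-\frac1T\sum_t\mu_{I_t}\Bigr],\\
\cQ=\inf\bigl\{q:\text{some algorithm has }{\Pr}_\nu[\NRh>q]\le\delta
\text{ for all }\nu\in\cC_a\bigr\}.
\end{gather*}
By AM-GM, $\NRh$ is at least the average regret of the same trajectory. In
particular $\cM\ge\cV$.

We write $n=T/k$. The symbols $C$, $c$ and $\asymp$ involve positive absolute
constants only, and $C_\kappa$ depends only on a parameter $\kappa$. Constants may
change from line to line. Limits are taken along arbitrary sequences of
$(k,T,a,\delta)$ that satisfy the stated conditions.

\section{Algorithm}
\alg\ has a precision $\kappa\ge4$, a confidence parameter $L\ge1$ and a weight
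$w\ge0$. Put $\eta=1/\kappa$ and
\[
\psi(\lambda,u)=-\log(1-u+ue^{-\lambda}),\qquad \lambda\ge0,\ u\in[0,1].
\]
The algorithm runs tests $j=0,1,2,\dots$ with slopes and thresholds
\begin{align*}
\lambda_0&=\kappa,& \ell_0(u)&=L+\log(1+wu),\\
\lambda_j&=(1-\eta)^j,& \ell_j(u)&=L+\log(1+nu\lambda_j^2)\qquad(j\ge1).
\end{align*}
Test $j$ \emph{rejects the level $u$} for arm $i$ at the sample count
\begin{equation}\label{eq:tau}
\tau_i(j,u)=\min\{s\ge1:\ s\,\psi(\lambda_j,u)-\lambda_jS_{i,s}\ge\ell_j(u)\},
\end{equation}
where $\min\emptyset=\infty$. The index of an arm is the lowest level rejected so
far:
\begin{equation}\label{eq:index}
U_i(s)=\inf\bigl(\{1\}\cup\{u\in[0,1]:\tau_i(j,u)\le s\text{ for some }j\ge0\}\bigr).
\end{equation}

\begin{algorithm}[h]
\caption{Linear Test Nash Confidence Bound (\alg)}
\begin{algorithmic}[1]
\Require $k$, $T$ and parameters $\kappa$, $L$, $w$.
\For{$t=1,\dots,T$}
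\State Pull an arm $I_t$ maximizing $U_i(N_i(t-1))$, breaking ties arbitrarily.
\State Observe the reward and update the index of $I_t$ by~\eqref{eq:index}.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Computing the index.} The left side minus the right side of the
inequality in~\eqref{eq:tau} is convex in $u$ and negative at $u=0$. Hence a test
that rejects a level also rejects all higher levels, and the lowest one can be
found by bisection. Since $\psi(\lambda,u)\le\lambda$, only the
$O(\kappa\log T)$ tests with $\lambda_j\ge1/T$ can reject within the horizon.

\paragraph{Three tunings.} For expected regret we use $L=1$ and $w=1/x$. For high
probability we use $L=\log(4/\delta)$ and $w=0$, which does not involve the floor.
The \emph{anytime} version uses $\kappa=4$ and $L=1$. In round $t$ it evaluates
all indices~\eqref{eq:index} with both $n$ and $w$ replaced by $t/k$.

\section{Main Results}
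We state one theorem for each metric and one on adaptation. Complete proofs are
in the appendices.

\begin{theorem}[Trajectory-wise Expected Regret]\label{thm:exp}
Let $x=k\Lambda/T$.
\begin{enumerate}
\item[(i)] For all $k,T\ge2$ and $a\le1/2$,
\[
\cM\asymp\min\Bigl\{1,\ \sqrt{\frac kT}
+\frac{k\Lambda}{T}\log\Bigl(e+\frac{T}{k\Lambda}\Bigr)\Bigr\}.
\]
\alg\ with $\kappa=4$, $L=1$ and $w=1/x$ attains this rate.
\item[(ii)] If $\Lambda\log T=o(\sqrt{T/k})$, then $\cM=(1+o(1))\,\cV$.
\item[(iii)] If $x\to0$ and $\sqrt{k/T}=o(x\log(1/x))$, then
\[
\cM=(1+o(1))\,\frac{(k-1)\Lambda}{T}\log\frac{T}{k\Lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with \cite{ghosh}]
For a fixed floor, part~(i) removes the factor $\sqrt{\log T}$
from~\eqref{eq:old}. If also $k\log^2T=o(T)$, part~(ii) shows that
trajectory-wise fairness does not even change the leading constant. Part~(i)
further shows that $\cM\to0$ if and only if $k\Lambda/T\to0$.
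\end{remark}

\begin{remark}[Phase transition]
Suppose that $k\le T^{1-c}$ and $x\to0$. Then (ii) applies when
$\Lambda\log n/\sqrt n\to0$, and (iii) applies when
$\Lambda\log n/\sqrt n\to\infty$.
\end{remark}

For the second theorem, define
\[
g(\mu)=\frac{\mu}{-\log(1-\mu)},\qquad
\Psi(\beta)=\sup_{0<\mu<1,\ 0\le\alpha\le1}
\Bigl\{\sqrt{2\alpha\mu(1-\mu)}+(1-\alpha)\,g(\mu)\,\beta\Bigr\}.
\]
The power series of the logarithm gives $1-\mu\le g(\mu)\le1-\mu/2$.

\begin{theorem}[High Probability Regret]\label{thm:hp}
Let $y=k\log(1/\delta)/T$.
\begin{enumerate}
\item[(i)] For all $k,T\ge2$, $a\le1/2$ and $0<\delta\le1/8$,
\[
\cQ\asymp\min\Bigl\{1,\ \sqrt{\frac{k\log(1/\delta)}{T}}
+\frac{k\Lambda\log(1/\delta)}{T}\Bigr\}.
\]
\item[(ii)] If $k\to\infty$, $\delta\to0$ and $\Lambda y\to0$, then
$\cQ=(1+o(1))\sqrt y\;\Psi(\Lambda\sqrt y)$.
\item[(iii)] If $\delta\to0$, $\Lambda y\to0$ and $\Lambda\sqrt y\to\infty$, then
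$\cQ=(1+o(1))(k-1)\Lambda\log(1/\delta)/T$, with no condition on $k$.
\end{enumerate}
The upper bounds come from \alg\ with $L=\log(4/\delta)$ and $w=0$. We take
$\kappa=4$ in (i), and let $\kappa$ grow sufficiently slowly in (ii) and (iii).
\end{theorem}

\begin{remark}[Shape of $\Psi$]\label{rem:psi}
We have
\[
\Psi(\beta)=1/\sqrt2\quad(\beta\le1/\sqrt8),\qquad\qquad
\Psi(\beta)=\beta\quad(\beta\ge1).
\]
The first value is attained at $(\alpha,\mu)=(1,1/2)$, and it is an upper bound
because $\sqrt{2\alpha\mu(1-\mu)}\le(1+\alpha)/\sqrt8$. The second is approached
at $\alpha=0$, $\mu\to0$. It is an upper bound because, by AM-GM,
\[
1-(1-\alpha)g(\mu)\ge\alpha(1-\mu/2)+\mu/2\ge\sqrt{2\alpha\mu(1-\mu)} .
\]
Taking $\alpha=\mu/2$ with small $\mu$ gives $\Psi(1/\sqrt2)>1/\sqrt2$. So $\Psi$
is not the maximum of its two branches.
\end{remark}

The tuning in Theorem~\ref{thm:exp} uses the floor, whereas \texttt{RR-NCB} does
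not. To measure the value of this knowledge, let
\[
\mathcal P=\inf\ \sup_{a\le1/2}\ \sup_{\nu\in\cC_a}\ \NRt/\cM(a),
\]
where the infimum is over algorithms that know $k$ and $T$ but not $a$.

\begin{theorem}[Unknown Floor and Horizon]\label{thm:adapt}\leavevmode
\begin{enumerate}
\item[(i)] For every $T$, every $a$ and every instance in $\cC_a$, anytime \alg\
satisfies
\[
\NRt\le C\sqrt{\frac{\ms k}{T}}
+C\,\frac{k\log(\ms/a)}{T}\log\Bigl(e+\frac{\ms T}{k}\Bigr).
\]
\item[(ii)] If $n=T/k\ge\max\{16,\log^2T\}$, then
$\mathcal P\asymp\log n/\log\log n$. Anytime \alg\ attains this order.
\end{enumerate}
\end{theorem}

\section{Proof Sketch}
\noindent\textit{Step 1: The best arm.} Let $D$ be the largest relative amount by
which the tests $j\ge1$ ever underestimate $\ms$. Ville's inequality shows that
$D$ has order $(n\ms)^{-1/2}$. Test $0$ underestimates $\ms$ with probability at
most $e^{-L}/(1+w\ms)$.

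\medskip\noindent\textit{Step 2: Poor arms.} Test $0$ stops an arm with
$\mu_i\ll\ms$ after about $\ell_0(\ms)/(-\log(1-\ms))$ pulls. Such an arm costs at
most about $g(\ms)\Lambda\ell_0(\ms)/T$. In expectation we balance
$x\log(1+w)$ against the failure cost $1/w$.

\medskip\noindent\textit{Step 3: Ordinary arms.} For large $L$, a test $j\ge1$
stops an arm with a small gap $\Delta$ after about $2\ms(1-\ms)L/\Delta^2$ pulls.
As there are only $T$ rounds, $\alpha k$ such arms cost at most about
$\sqrt{2\alpha\ms(1-\ms)y}$. Adding Step~2 gives $\Psi$.

\medskip\noindent\textit{Step 4: Lower bounds.} An arm of mean $\mu'$ can imitate
an arm at the floor for $s$ pulls with probability at least $(1-\mu')^s$. The
learner must either accept this risk or pull almost every such arm $s$ times.

\medskip\noindent\textit{Step 5: Moderate floors.} A short screening phase leaves
only arms with $\mu_i/\ms$ close to $1$. On these arms $\ms\gamma_i$ is close to
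$\ms-\mu_i$, so we can run a minimax algorithm for average regret.

\section{Conclusion and Open Problems}
We have determined the minimax order of both trajectory-wise metrics, their
leading constants in the regimes of Table~\ref{tab}, and the cost of an unknown
floor. Three questions remain. What is the constant for $\cM$ between the regimes
(ii) and (iii) of Theorem~\ref{thm:exp}? What replaces $\Psi$ when $k$ is fixed?
Does adapting to the floor become cheaper when $T/k$ is as small as $\log k$?

\appendix
\section{Proofs}
This appendix analyzes \alg\ and develops the lower bound tools. The standard
inequalities that we use are stated in Appendix~\ref{app:aux}. Put $m=n\ms$, so
that $\ms/\sqrt m=k\sqrt m/T=\sqrt{\ms k/T}$.

\subsection{The Good Event}
Define
\begin{gather*}
D=\sup\bigl(\{0\}\cup\{\eps\in(0,1]:\tau_{i^\star}(j,(1-\eps)\ms)<\infty
\text{ for some }j\ge1\}\bigr),\\
E=\{\tau_{i^\star}(0,\ms)=\infty\}\cap\{D\le\eta/2\}.
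\end{gather*}
Rejection is monotone in the level. Hence, on $E$, we have
$U_{i^\star}(s)\ge(1-D)\ms$ for all $s\ge0$.

\begin{lemma}[The best arm]\label{lem:best}
For $0<\eps\le1/2$,
\[
\Pr[\tau_{i^\star}(0,\ms)<\infty]\le\frac{e^{-L}}{1+w\ms},\qquad
\Pr[D>\eps]\le\frac{16\kappa e^{-L}}{m\eps^2}.
\]
Consequently $\Pr[E^c]\le1/(1+w\ms)+64\kappa^3/m$ and
$\E[D\Ind_E]\le8\sqrt{\kappa/m}$.
\end{lemma}

\begin{proof}
Suppose that $\theta>0$ satisfies
$\theta\psi(\lambda_j,u)\le\psi(\theta\lambda_j,\ms)$. By Lemma~\ref{lem:psi},
the process $\exp(\theta s\psi(\lambda_j,u)-\theta\lambda_jS_{i^\star,s})$ is a
supermartingale in $s$. Ville's inequality gives
$\Pr[\tau_{i^\star}(j,u)<\infty]\le e^{-\theta\ell_j(u)}$. The value $\theta=1$ is
allowed for every $u\le\ms$, which proves the first bound.

For $u=(1-\eps)\ms$ and $j\ge1$, the value $\theta_j=\eps/\lambda_j$ is also
allowed, since
\[
\theta_j\psi(\lambda_j,u)\le\eps(1-\eps)\ms\le(1-e^{-\eps})\ms\le\psi(\eps,\ms).
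\]
Using $\ell_j(u)\ge1$ and $u\ge\ms/2$, we obtain
\[
\Pr[\tau_{i^\star}(j,u)<\infty]\le e^{-\max\{1,\theta_j\}\ell_j(u)}
\le e^{-\ell_j(u)}e^{1-\theta_j}
\le\frac{2e^{-L}}{m\eps^2}\,\theta_j^2e^{1-\theta_j}.
\]
We have $\theta^2e^{1-\theta}\le4\min\{\theta,1/\theta\}$ for $\theta>0$. The
$\theta_j$ form a geometric progression with ratio $1/(1-\eta)$, so
$\sum_j\min\{\theta_j,1/\theta_j\}\le2\kappa$. If $D>\eps$, then some test $j\ge1$
rejects $u$, and a union bound proves the second claim.

For the consequences, take $\eps=\eta/2$, and integrate
$\min\{1,16\kappa/(m\eps^2)\}$ over $\eps$.
\end{proof}

\subsection{Rejection Times of Suboptimal Arms}
\begin{lemma}\label{lem:hit}
If $\theta>0$ and
$0<r\le\psi(\lambda_j,u)-\mu_i(e^{\theta\lambda_j}-1)/\theta$, then
$\E e^{\theta r\tau_i(j,u)}\le e^{\theta(\ell_j(u)+\lambda_j)}$.
\end{lemma}

\begin{proof}
Put $W_s=s\psi(\lambda_j,u)-\lambda_jS_{i,s}$ and $\tau=\tau_i(j,u)$. By
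Lemma~\ref{lem:psi}, $\exp(\theta rs-\theta W_s)$ is a supermartingale. The
increments of $W$ are at most $\lambda_j$, so
$W_{s\wedge\tau}\le\ell_j(u)+\lambda_j$. Stop the supermartingale at
$s\wedge\tau$ and let $s\to\infty$, using monotone convergence.
\end{proof}

Call arm $i$ \emph{poor} if $\gamma_i\ge\kappa^2$, and \emph{ordinary} if
$0<\gamma_i<\kappa^2$. Let $k_o$ be the number of ordinary arms, and let
$\Gamma=\sum_{i\text{ poor}}\gamma_i\le(k-1)\Lambda$. The relative gap
$\eps_i=1-\mu_i/\ms$ satisfies $\gamma_i/(1+\gamma_i)\le\eps_i\le\gamma_i$. Set
\[
\tilde\mu=(1-3\eta)\ms,\qquad v=1-\ms+4\eta\in[4\eta,2],\qquad
A=\frac{2v}{(1-\eta)^3}\le10 .
\]

\begin{lemma}[Poor arms]\label{lem:poor}
For a poor arm put $u_i=(1-\eta)\ms$, $\tau_i=\tau_i(0,u_i)$ and
$r_i=-\log(1-\tilde\mu)$. Then
\[
\E e^{\kappa r_i\tau_i}\le e^{\kappa h_0},\quad\text{where }
h_0=L+\kappa+\log(1+w\ms),\qquad\text{and}\qquad
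\frac{\ms}{r_i}=\frac{g(\tilde\mu)}{1-3\eta}.
\]
\end{lemma}

\begin{proof}
Since $e^{-\kappa}\le\eta$, we have $\psi(\kappa,u_i)\ge-\log(1-(1-2\eta)\ms)$.
This is at least $r_i+\eta\ms$, because $-\log(1-t)$ has derivative at least $1$.
Also $\mu_ie^{\kappa^2}/\kappa\le\eta\ms$. Apply Lemma~\ref{lem:hit} with
$\theta=\kappa$. The last identity is the definition of $g$.
\end{proof}

\begin{lemma}[Ordinary arms]\label{lem:ord}
For an ordinary arm put $u_i=(1-\eta\eps_i)\ms$. There are $j\ge1$ and $r_i>0$,
depending only on $\kappa$ and the means, such that $\tau_i=\tau_i(j,u_i)$
satisfies
\[
\E e^{\eta r_i\tau_i}\le e^{\eta h_i},\quad\text{where }
h_i=L+1+\kappa\sqrt m\,\gamma_i,\qquad\text{and}\qquad
\frac{\ms\gamma_i}{r_i}\le\frac A{\gamma_i}+C_\kappa .
\]
\end{lemma}

\begin{proof}
Let $\bar\lambda=\min\{\eta,(1-\eta)\eps_i/v\}$. Choose $j\ge1$ so that
$\lambda=\lambda_j\in((1-\eta)\bar\lambda,\bar\lambda]$. We have
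$u_i-\mu_i=(1-\eta)\eps_i\ms$ and $1-u_i+\lambda\le1-\ms+2\eta$. By
Lemma~\ref{lem:psi} and the bound $e^t-1\le t+t^2$ on $[0,1]$,
\[
\psi(\lambda,u_i)-\mu_i\frac{e^{\eta\lambda}-1}{\eta}
\ \ge\ \ms\Bigl((1-\eta)\eps_i\lambda-\frac{v\lambda^2}2\Bigr)
\ \ge\ \frac{(1-\eta)\ms\eps_i\lambda}{2}=:r_i .
\]
Apply Lemma~\ref{lem:hit} with $\theta=\eta$. The inequalities
$\log(1+t^2)\le t$ and $\lambda\le\eps_i/v\le\kappa\gamma_i$ give
$\ell_j(u_i)+\lambda\le h_i$. Finally, $1/\eps_i\le1/\gamma_i+1$ and
$\gamma_i<\kappa^2$ give
\[
\frac{\ms\gamma_i}{r_i}
\le\frac{2(1+\gamma_i)}{(1-\eta)^3}\Bigl(\frac v{\gamma_i}+v+\kappa\Bigr)
\le\frac A{\gamma_i}+C_\kappa.\qedhere
\]
\end{proof}

Each $\tau_i$ depends only on the reward sequence of arm $i$, so the $\tau_i$ are
independent.

\subsection{Regret of the Algorithm}
Define
\[
y'=\frac{(k_o+\kappa)(L+1)}{T},\qquad z=\sqrt{\frac{Ay'}{4\ms}}.
\]
Put $\omega_i=\gamma_i$ for poor arms and $\omega_i=(\gamma_i-z)_+$ for ordinary
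arms. For optimal arms put $\omega_i=\tau_i=0$.

\begin{lemma}[Per-pull log-regret]\label{lem:round}
On $E$, if $I_t=i$, then
$\gamma_i\le z+2\kappa^3D+\omega_i\Ind\{N_i(t-1)<\tau_i\}$.
\end{lemma}

\begin{proof}
This is immediate if $i$ is optimal or $N_i(t-1)<\tau_i$. Otherwise the index of
$i$ is at most $u_i$. Since $i$ is pulled, $u_i\ge(1-D)\ms$. For a poor arm this
means $D\ge\eta$, which is impossible on $E$. For an ordinary arm it means
$\eps_i\le\kappa D$, and then $\gamma_i\le(1+\kappa^2)\eps_i\le2\kappa^3D$.
\end{proof}

Summing over the rounds and using~\eqref{eq:id}, we get on $E$
\begin{equation}\label{eq:path}
\NRh\le2\kappa^3\ms D+\Sigma_o+\Sigma_p,\qquad
\Sigma_o=\ms z+\frac{\ms}{T}\sum_{i\text{ ordinary}}\omega_i\tau_i,\qquad
\Sigma_p=\frac{\ms}{T}\sum_{i\text{ poor}}\gamma_i\tau_i .
\end{equation}

\begin{lemma}\label{lem:sums}
Each of the following bounds holds in expectation, and each holds with
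probability at least $1-e^{-L}$:
\[
\Sigma_p\le\frac{1+\eta}{1-3\eta}\,g(\tilde\mu)\,\frac{\Gamma h_0}{T},\qquad
\Sigma_o\le\sqrt{A\ms y'}+C_\kappa\Bigl(y'+\sqrt{\ms k/T}\Bigr).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:weighted} to $X_i=r_i\tau_i$ with weights
$c_i=\ms\omega_i/r_i$. For the poor arms take $\theta=\kappa$ and
$\bar c=\sum_ic_i=g(\tilde\mu)\Gamma/(1-3\eta)$, and use $L\le h_0$.

For the ordinary arms take $\theta=\eta$. Since
$(\gamma-z)/\gamma^2\le1/(4z)$, Lemma~\ref{lem:ord} gives
$c_i\le\bar c:=A/(4z)+C_\kappa$. It also gives $c_i\gamma_i\le C_\kappa$.
Therefore
\[
\sum_ic_ih_i+\kappa\bar cL\le\bar c\,(k_o+\kappa)(L+1)+C_\kappa k\sqrt m .
\]
Divide by $T$, add $\ms z$, and use $\ms z+Ay'/(4z)=\sqrt{A\ms y'}$.
\end{proof}

\begin{proposition}\label{prop:main}
Fix $\kappa\ge4$ and an instance with positive means.
\begin{enumerate}
\item[(a)] With $L=1$ and $w>0$,
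\[
\NRt\le C_\kappa\sqrt{\frac{\ms k}T}+\frac1w
+\frac{1+\eta}{1-3\eta}\cdot\frac\Gamma T\bigl(1+\kappa+\log(1+w)\bigr).
\]
\item[(b)] With $L=\log(4/\delta)$ and $w=0$, with probability at least
$1-\delta$,
\[
\NRh\le\sqrt{A\ms y'}
+\frac{1+\eta}{1-3\eta}\,g(\tilde\mu)\,\frac{\Gamma(L+\kappa)}T
+C_\kappa\Bigl(y'+\sqrt{\frac{\ms k}T}\Bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
If $m<64\kappa^3$, both claims follow from
$\NRh\le\ms\le C_\kappa\ms/\sqrt m$. So assume $m\ge64\kappa^3$. In particular
$k/T\le\sqrt{\ms k/T}$.

(a) Use~\eqref{eq:path} on $E$ and $\NRh\le\ms$ on $E^c$. By
Lemma~\ref{lem:best}, $\ms\Pr[E^c]\le1/w+C_\kappa k/T$ and
$\ms\E[D\Ind_E]\le C_\kappa\sqrt{\ms k/T}$. Now apply Lemma~\ref{lem:sums}, with
$g\le1$ and $y'\le C_\kappa k/T$.

(b) Let $\rho=4\sqrt{\kappa/m}\le\eta/2$. By Lemma~\ref{lem:best}, the event
$E\cap\{D\le\rho\}$ has probability at least $1-2e^{-L}$. The two bounds of
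Lemma~\ref{lem:sums} fail with total probability at most $2e^{-L}$. Substitute
into~\eqref{eq:path} and note that $4e^{-L}=\delta$.
\end{proof}

\subsection{Lower Bound Tools}
The first lemma is the standard two-instance argument~\cite[Chapters~15
and~17]{ls}. We include it to keep the means above the floor.

\begin{lemma}\label{lem:classic}
For $\delta\le1/8$ we have $\cQ\ge c\min\{1,\sqrt y\}$. Also
$\cV\ge c\min\{1,\sqrt{k/T}\}$.
\end{lemma}

\begin{proof}
Let $\Delta=\frac18\min\{1,\sqrt y/2\}$. In the Bernoulli instance $\nu$, arm $1$
has mean $\frac12+\Delta$ and the others have mean $\frac12$. Some $i\ge2$ has
$\E_\nu N_i\le2T/k$. Obtain $\nu'$ by raising its mean to $\frac12+2\Delta$.

The divergence between the laws of the two histories is at most
$(2T/k)\cdot32\Delta^2\le\frac14\log(1/\delta)$. By the Bretagnolle--Huber
inequality, one of $\Pr_\nu[N_1\le T/2]$ and $\Pr_{\nu'}[N_1>T/2]$ is at least
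$\delta^{1/4}/4>\delta$. On the corresponding event the average regret is at
least $\Delta/2$. This proves the first claim, and taking $\delta=1/8$ proves the
second.
\end{proof}

We will use the following observation. For an integer $N$, the event
$\{N_i\le N\}$ and the whole trajectory on this event depend on arm $i$ only
through its first $N$ rewards.

\begin{lemma}[Imitating the floor]\label{lem:hide}
Let $a\le\mu<\mu'<1$ and $0\le s\le T/2$. Suppose that in $\nu\in\cC_a$ all means
are at most $\mu$ and arm $i$ always pays $a$. Obtain $\nu'\in\cC_a$ by giving
arm $i$ the law on $\{a,1\}$ with mean $\mu'$. Then, for every algorithm,
\[
{\Pr}_{\nu'}\bigl[\NRh\ge(\mu'-\mu)/2\bigr]\ \ge\ (1-\mu')^s\,{\Pr}_\nu[N_i\le s].
\]
\end{lemma}

\begin{proof}
Under $\nu'$, the first $\lfloor s\rfloor$ rewards of arm $i$ all equal $a$ with
probability at least $(1-\mu')^s$. Given this, $\{N_i\le s\}$ has the same
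probability as under $\nu$. On that event, at least half of the rounds have gap
at least $\mu'-\mu$.
\end{proof}

\begin{corollary}\label{cor:dich}
Let $a<\mu<\mu'<1$, $0\le s\le T/2$ and $0<\xi\le1/2$. For every algorithm there
is an instance in $\cC_a$ on which one of the following holds.
\begin{enumerate}
\item[(H1)] $\NRh\ge(\mu'-\mu)/2$ with probability at least $\xi^2(1-\mu')^s$.
\item[(H2)] $\NRh\ge\mu f\bigl((1-\xi)(k-1)s\log(\mu/a)/T\bigr)$ with probability
at least $1-\xi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let arm $1$ always pay $\mu$, and let the others always pay $a$. If
$\Pr[N_i\le s]\ge\xi^2$ for some $i\ge2$, Lemma~\ref{lem:hide} gives (H1).
Otherwise the fraction of arms $i\ge2$ with $N_i\le s$ has mean below $\xi^2$. By
Markov's inequality it is at most $\xi$ with probability at least $1-\xi$.
Then~\eqref{eq:id} gives (H2).
\end{proof}

We use two choices of the parameters.

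\paragraph{Choice 1 (rates).} For $0<H\le1/x$, take $\xi=1/2$, $\mu=2/3$,
$\mu'=3/4$ and $s=H/2$. Since $k\Lambda>1$, we have $s\le T/2$. Moreover
$\log(\mu/a)\ge0.4\Lambda$, and $f(r)\ge r/2$ on $[0,1]$. So on some instance
\begin{equation}\label{eq:c1}
\Pr[\NRh\ge1/24]\ge2^{-H}/4\qquad\text{or}\qquad\Pr[\NRh\ge xH/60]\ge1/2 .
\end{equation}

\paragraph{Choice 2 (constants).} Suppose that $\Lambda\to\infty$ and $xH\to0$.
Fix $\xi\le1/2$, and take $\mu'=\xi$, $\mu=(1-\xi)\xi$ and
$s=(1-\xi)H/(-\log(1-\xi))$. Then $s=o(T)$ and
$\mu s=(1-\xi)^2g(\xi)H\ge(1-\xi)^3H$. The argument of $f$ in (H2) tends to zero.
So eventually, on some instance,
\begin{equation}\label{eq:c2}
\begin{gathered}
\Pr[\NRh\ge\xi^2/2]\ge\xi^2e^{-(1-\xi)H}\qquad\text{or}\\
\Pr\bigl[\NRh\ge(1-o(1))(1-\xi)^4(k-1)\Lambda H/T\bigr]\ge1-\xi,
\end{gathered}
\end{equation}
where the $o(1)$ term does not depend on the algorithm.

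\section{Proof of the Trajectory-wise Expectation Bounds (Theorem~\ref{thm:exp})}
\subsection{The Rate}
The upper bound is Proposition~\ref{prop:main}(a) with $\kappa=4$ and $w=1/x$,
together with $\NRt\le1$. Lemma~\ref{lem:classic} gives the first term of the
lower bound.

For the second term use~\eqref{eq:c1}. If $x>e^{-2}$, take $H=\min\{1,1/x\}$ to
get $\cM\ge c$. If $x\le e^{-2}$, take $H=\frac12\log(1/x)$. Then
$2^{-H}\ge\sqrt x\ge x\log(1/x)$, so both alternatives give
$\NRt\ge cx\log(1/x)$. This proves (i).

\subsection{Moderate Floors}
The hypothesis of (ii) implies $T/k\to\infty$. Since $\cM\ge\cV$, only the upper
bound needs proof. Fix $0<\xi\le1/12$ and put $B=9\xi^{-2}\log T$. Let
$\mathcal B$ be an algorithm for horizon $T$ whose expected average regret on
$\cC_a$ is at most $(1+\xi)\cV$. Run the following two phases, stopping after
round $T$.

\emph{Phase 1.} Pull the arms in round-robin order for
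$\sigma=\min\{s:\max_iS_{i,s}\ge B\}$ passes. Keep the set
$K=\{i:S_{i,\sigma}\ge(1-4\xi)B\}$.

\emph{Phase 2.} Start $\mathcal B$ afresh. When it requests an arm in $K$, pull
that arm and report the reward. When it requests another arm, pull any arm in $K$
and report the reward $a$.

\medskip
Let $\sigma'=\min\{\sigma,T\}$, and let $G$ be the event that
\[
|S_{i,s}-s\mu_i|\le\xi\max\{s\mu_i,B\}\qquad\text{for all $i$ and all }s\le\sigma'.
\]
Bernstein's inequality and a union bound over $i$ and $s\le T$ give
$\Pr[G^c]\le2kT^{-2}\le2/T$.

We always have $S_{i^\star,\sigma'}\le B+1\le(1+\xi)B$. On $G$ this implies
$\sigma'\ms\le\frac{1+\xi}{1-\xi}B\le(1+3\xi)B\le2B$. So on $G$, Phase~1
contributes at most $2kB\Lambda/T$ to $\ms\widehat R_T$.

Suppose that $G$ holds and Phase~2 starts. Then $\sigma=\sigma'$, and all
deviations at $s=\sigma$ are at most $2\xi B$. Some arm has reached $B$, so
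$\sigma\ms\ge(1-2\xi)B$ and hence $i^\star\in K$. Every $i\in K$ has
$\sigma\mu_i\ge(1-6\xi)B$. Therefore
\[
\ms\gamma_i\le\frac{\ms}{\mu_i}(\ms-\mu_i)
\le\frac{1+3\xi}{1-6\xi}(\ms-\mu_i)\qquad(i\in K).
\]
When Phase~2 starts, the history of Phase~1 determines whether $G$ holds. Given
such a history in $G$, the algorithm $\mathcal B$ faces an instance of $\cC_a$
with best mean $\ms$. Each actual pull has a gap no larger than that of the
simulated pull. Gaps are nonnegative, so stopping $\mathcal B$ early does not
increase their sum. Thus
\[
\cM\le\frac2T+\frac{18k\Lambda\log T}{\xi^2T}+\frac{(1+3\xi)(1+\xi)}{1-6\xi}\,\cV .
\]
The first two terms are $o(\sqrt{k/T})$, which is $o(\cV)$ by
Lemma~\ref{lem:classic}. Letting $\xi\to0$ proves (ii).

\subsection{Small Floors}
Put $H=\log(1/x)$, which tends to infinity. For fixed $\kappa$,
Proposition~\ref{prop:main}(a) with $w=1/x$ gives
\[
\cM\le\Bigl(\frac{1+\eta}{1-3\eta}+o(1)\Bigr)\frac{(k-1)\Lambda H}{T}.
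\]
Let $\kappa\to\infty$ to obtain the upper bound.

Since $\sqrt{k/T}=\sqrt{x/\Lambda}$, the hypothesis says that
$\sqrt\Lambda\cdot\sqrt xH\to\infty$. As $\sqrt xH\to0$, we get
$\Lambda\to\infty$, so~\eqref{eq:c2} applies. Its first alternative gives
$\NRt\ge\xi^4x^{1-\xi}/2$, which eventually exceeds $xH$. Its second gives
$\NRt\ge(1-o(1))(1-\xi)^5(k-1)\Lambda H/T$. Letting $\xi\to0$ proves (iii). \qed

\section{Proof of the High-Probability Bounds (Theorem~\ref{thm:hp})}
\subsection{The Rate}
Take $\kappa=4$ in Proposition~\ref{prop:main}(b). Since $y'\le Cy$ and
$\Lambda\ge\log2$, it gives $\NRh\le C(\sqrt{\ms y}+\Lambda y)$ with probability
at least $1-\delta$.

For the lower bound, use~\eqref{eq:c1} with
$H=\min\{1/x,\frac13\log(1/\delta)\}$. Then $2^{-H}/4>\delta^{1/3}/4\ge\delta$, so
both alternatives have probability above $\delta$. Hence
$\cQ\ge\min\{1,\Lambda y\}/180$. Together with Lemma~\ref{lem:classic}, this
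proves (i).

\subsection{Small Floors}
Under the hypotheses of (iii), $y\to0$ and $\sqrt y=o(\Lambda y)$. For fixed
$\kappa$, Proposition~\ref{prop:main}(b) gives
$\cQ\le(\frac{1+\eta}{1-3\eta}+o(1))(k-1)\Lambda\log(1/\delta)/T$. Let
$\kappa\to\infty$.

Also $\Lambda=(\Lambda\sqrt y)^2/(\Lambda y)\to\infty$, so~\eqref{eq:c2} applies
with $H=\log(1/\delta)$. Both probabilities there eventually exceed $\delta$, and
$\xi^2/2$ eventually exceeds $\Lambda y$. Letting $\xi\to0$ proves (iii).

\subsection{The Transition: Upper Bound}
Fix $\kappa$. For an instance in $\cC_a$, put $\alpha=k_o/k$, so that
$\Gamma\le(1-\alpha)k\Lambda$. Since $k\to\infty$, $\delta\to0$ and $y\to0$, we
have, uniformly over instances,
\[
y'=(\alpha+o(1))y,\qquad L+\kappa=(1+o(1))\log(1/\delta),\qquad
y'+\sqrt{k/T}=o(\sqrt y).
\]
Also $A\ms\le2\tilde\mu(1-\tilde\mu)+C\eta$. With $\beta=\Lambda\sqrt y$, the
bound of Proposition~\ref{prop:main}(b), divided by $\sqrt y$, is therefore at
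most
\[
\sqrt{2\alpha\tilde\mu(1-\tilde\mu)}+C\sqrt\eta+o(1)
+\Bigl(\frac{1+\eta}{1-3\eta}+o(1)\Bigr)(1-\alpha)g(\tilde\mu)\beta .
\]
Since $\Psi\ge1/\sqrt2$, this is at most $(1+C\sqrt\eta+o(1))\Psi(\beta)$. Let
$\kappa\to\infty$.

\subsection{The Transition: Lower Bound}
By passing to subsequences, assume that $\beta\to\beta_0\in[0,\infty]$. If
$\beta_0=\infty$, the claim follows from (iii) and Remark~\ref{rem:psi}. So let
$\beta_0<\infty$.

If $\beta_0>0$, then $a\to0$, and we fix any $\mu\in(0,1)$ and $\alpha\in(0,1]$.
If $\beta_0=0$, we fix $\alpha=1$ and any $\mu\in(1/2,1)$. In both cases $a<\mu$
eventually. We will show that
\begin{equation}\label{eq:goal}
\liminf\ \cQ/\sqrt y\ \ge\ \sqrt{2\alpha\mu(1-\mu)}+(1-\alpha)g(\mu)\beta_0 .
\end{equation}
This suffices, because the supremum of the right side over the allowed
$(\mu,\alpha)$ is $\Psi(\beta_0)$, and $\Psi$ is $1$-Lipschitz.

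Take an algorithm with $\Pr[\NRh>q]\le\delta$ on all of $\cC_a$, where
$q=(1+o(1))\cQ$. By (i), $q\to0$. Fix $0<\xi<\min\{1/2,1-\mu\}$ and put
$H=\log(1/\delta)$. Let $\nu$ have $k_1=\lceil\alpha k\rceil$ Bernoulli arms of
mean $\mu$, and $k_2=k-k_1$ \emph{floor arms} that always pay $a$.

\emph{The floor arms must be tested.} Put $s=(1-\xi)H/(-\log(1-\mu-\xi))$, which
is $o(T)$. Eventually $q<\xi/2$. Lemma~\ref{lem:hide} with $\mu'=\mu+\xi$ then
gives $\Pr_\nu[N_j\le s]\le\delta^\xi$ for each floor arm $j$. By Markov's
inequality, with $\nu$-probability $1-o(1)$ the floor arms receive at least
$(1-\xi)k_2s$ pulls in total.

\emph{One Bernoulli arm is pulled rarely.} Some Bernoulli arm $i$ has
$\E_\nu N_i\le T/k_1$. With $N=\lfloor(1+\xi)T/k_1\rfloor$, Markov's inequality
gives $\Pr_\nu[N_i\le N]\ge\xi/(1+\xi)$. Let $F$ be the event that $N_i\le N$ and
the floor arms receive at least $(1-\xi)k_2s$ pulls. Eventually
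$\Pr_\nu[F]\ge\xi/2$. The event $F$ depends on arm $i$ only through its first $N$
rewards.

\emph{Change of measure.} Obtain $\nu'$ by raising the mean of arm $i$ by
\[
\Delta=(1-\xi)\sqrt{2\alpha\mu(1-\mu)y},
\]
which tends to zero. Let $Z$ be the log-likelihood ratio of $\nu$ against $\nu'$
for the first $N$ rewards of arm $i$. A Taylor expansion shows that, eventually,
\[
\E_\nu Z=(1+o(1))\frac{N\Delta^2}{2\mu(1-\mu)}
\le(1+o(1))(1+\xi)(1-\xi)^2H\le(1-\xi)H .
\]
It also shows that $\mathrm{Var}_\nu Z=O(N\Delta^2)=O(H)$, with constants
depending on $\mu$. By Chebyshev's inequality, $\Pr_\nu[Z>(1-\xi/2)H]\to0$.
Hence, eventually,
\[
{\Pr}_{\nu'}[F]=\E_\nu[e^{-Z}\Ind_F]\ge\delta^{1-\xi/2}\,(\xi/2-o(1))>\delta .
\]

\emph{Combining.} Under $\nu'$, each pull of an arm other than $i$ has log-regret
at least $\log(1+\Delta/\mu)$. A pull of a floor arm adds $\log(\mu/a)$ to this.
So on $F$,
\[
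\widehat R_T\ge r:=\Bigl(1-\frac NT\Bigr)\log\Bigl(1+\frac\Delta\mu\Bigr)
+\frac{(1-\xi)k_2s}{T}\log\frac\mu a .
\]
Since $\Pr_{\nu'}[F]>\delta$, we must have $q\ge\mu f(r)$. Here $r\to0$, and
$N/T\to0$ because $k\to\infty$. Thus
\[
\liminf\frac q{\sqrt y}\ge(1-\xi)\sqrt{2\alpha\mu(1-\mu)}
+(1-\xi)^2(1-\alpha)\frac{\mu}{-\log(1-\mu-\xi)}\,\beta_0 .
\]
Letting $\xi\to0$ gives~\eqref{eq:goal} and completes the proof of (ii). \qed

\section{Unknown Positivity Floor (Theorem~\ref{thm:adapt})}
\subsection{The Anytime Bound}
The claim is trivial if $m\le1$, so let $m>1$. Let $E_t$ and $D_t$ be the good
event and the shortfall for the parameters of round $t$. Define $\tau_i$, $z$,
$\Sigma_o$ and $\Sigma_p$ with the parameters of round $T$.

The thresholds are nondecreasing in $t$. So if $N_i(t-1)\ge\tau_i$ for a
suboptimal arm $i$, its index in round $t\le T$ is at most $u_i$. The proof of
Lemma~\ref{lem:round} therefore applies to round $t$, with $E_t$ and $D_t$ in
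place of $E$ and $D$. On $E_t^c$ we use $\gamma_{I_t}\le\log(\ms/a)$. This yields
\[
\NRt\le\E\Sigma_o+\E\Sigma_p+\frac{C\ms}{T}\sum_{t=1}^T\E[D_t\Ind_{E_t}]
+\frac{\ms\log(\ms/a)}{T}\sum_{t=1}^T\Pr[E_t^c].
\]
By Lemma~\ref{lem:sums}, $\E\Sigma_o\le C\sqrt{\ms k/T}$ and
$\E\Sigma_p\le Ck\log(\ms/a)\log(e+m)/T$. By Lemma~\ref{lem:best},
\[
\E[D_t\Ind_{E_t}]\le16\sqrt{k/(\ms t)},\qquad
\Pr[E_t^c]\le\min\{1,Ck/(\ms t)\}.
\]
Comparing with integrals, the two sums over $t$ are at most $32T/\sqrt m$ and
$C(k/\ms)\log(e+m)$. This proves (i).

\subsection{The Price of Adaptation}
\emph{Upper bound.} By (i), anytime \alg\ has
$\NRt\le C(n^{-1/2}+\min\{1,x\log n\})$ on $\cC_a$. We claim that
\[
\min\{1,x\log n\}\le\frac{\log n}{\log\log n}\,\min\{1,x\log(e+1/x)\}.
\]
For $x\le1/\log n$, the minimum on the right is at least $x\log\log n$. For larger
$x$, the left side is constant and the right side is nondecreasing. Now apply
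Theorem~\ref{thm:exp}(i).

\emph{Lower bound.} Since $\mathcal P\ge1$, we may assume that $n$ exceeds a large
absolute constant. Put $a_1=1/(2T)$ and $a_2=e^{-n/\log n}$. The hypothesis gives
$\log(1/a_1)\le2\sqrt n$, so $a_2\le a_1$. By Theorem~\ref{thm:exp}(i),
\[
\cM(a_1)\le C\,\frac{\log n}{\sqrt n},\qquad
\cM(a_2)\le C\,\frac{\log\log n}{\log n}.
\]
Fix an algorithm. Let $P_0$ be the law of its history when arm $1$ always pays
$1/2$ and the other arms always pay $0$. Put $s=\log n/(4\log4)\le T/2$. Arm $1$
is unchanged in both cases below.

\emph{Case 1: $P_0[N_i\le s]\ge1/4$ for some $i\ge2$.} Make arm $i$ Bernoulli with
mean $3/4$, and make the remaining arms Bernoulli with mean $a_1$. Each history
in the support of $P_0$ with $N_i\le s$ has its probability multiplied by at least
$4^{-s}(1-a_1)^T\ge n^{-1/4}/2$. On such a history $\NRh\ge1/8$. Hence
$\NRt\ge n^{-1/4}/64$. The ratio to $\cM(a_1)$ is at least $cn^{1/4}/\log n$,
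which exceeds $\log n/\log\log n$ for large $n$.

\emph{Case 2: there is no such arm.} By Markov's inequality, with
$P_0$-probability at least $1/2$, at least half of the arms $i\ge2$ have $N_i>s$.
Make all arms $i\ge2$ Bernoulli with mean $a_2$. Since $(1-a_2)^T\ge1/2$, the same
event now has probability at least $1/4$. On it,
\[
\widehat R_T\ge\frac{ks}{4T}\Bigl(\frac n{\log n}-\log2\Bigr)\ge c .
\]
Hence $\NRt\ge c$, and the ratio to $\cM(a_2)$ is at least
$c\log n/\log\log n$. \qed

\section{Auxiliary Lemmas}\label{app:aux}
\subsection{Standard Inequalities}
We use the following textbook results; see, for example,~\cite{ls}.
\begin{itemize}
\item \emph{Ville.} A nonnegative supermartingale with $M_0=1$ satisfies
$\Pr[\exists s:M_s\ge b]\le1/b$ for all $b>0$.
\item \emph{Bernstein.} If $S$ is a sum of independent $[0,1]$ variables,
$\E S\le M$ and $0<\xi\le1$, then $\Pr[|S-\E S|>\xi M]\le2e^{-\xi^2M/3}$.
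\item \emph{Bretagnolle--Huber.} For probability measures $P,P'$ and any event
$F$, $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.
\item \emph{Divergence decomposition.} Suppose that two instances $\nu,\nu'$ differ
only in arm $i$, which is Bernoulli with mean $p$ and $p'$ respectively. The
divergence between the laws of the histories is
$\E_\nu[N_i]\,\mathrm{kl}(p,p')$, and
$\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.
\end{itemize}

\subsection{Two Elementary Lemmas}
\begin{lemma}\label{lem:psi}
Let $\lambda\ge0$. The function $\psi(\lambda,\cdot)$ is nondecreasing and convex
on $[0,1]$, and
\[
(1-e^{-\lambda})u\le\psi(\lambda,u)\le\lambda u,\qquad
\psi(\lambda,u)\ge\lambda u-\tfrac12\lambda^2u(1-u+\lambda).
\]
If $Y\in[0,1]$ has mean $\mu$, then $\E e^{-\lambda Y}\le e^{-\psi(\lambda,\mu)}$
and $\E e^{\lambda Y}\le\exp(\mu(e^\lambda-1))$.
\end{lemma}

\begin{proof}
Write $\psi=-\log(1-(1-e^{-\lambda})u)$. This gives monotonicity, convexity and
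the first lower bound. The derivative
$p=\partial_\lambda\psi=ue^{-\lambda}/(1-u+ue^{-\lambda})$ lies in
$[u-\lambda,u]$, and $\partial^2_\lambda\psi=-p(1-p)$. Integrating from
$\lambda=0$ gives the other two bounds. The last claims follow from
$e^{tY}\le1-Y+Ye^t$, which holds for all real $t$.
\end{proof}

\begin{lemma}\label{lem:weighted}
Let $X_i\ge0$ be finitely many independent variables with
$\E e^{\theta X_i}\le e^{\theta h_i}$, where $\theta>0$. Let
$0\le c_i\le\bar c$. Then $\E\sum_ic_iX_i\le\sum_ic_ih_i$, and
\[
\Pr\Bigl[\sum_ic_iX_i>\sum_ic_ih_i+\bar cL/\theta\Bigr]\le e^{-L}.
\]
\end{lemma}

\begin{proof}
We may assume $\bar c>0$. Jensen's inequality gives $\E X_i\le h_i$ and
$\E e^{\theta c_iX_i/\bar c}\le e^{\theta c_ih_i/\bar c}$. Multiply the latter
bounds over $i$ and apply Markov's inequality.
\end{proof}

\end{document}
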